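# Nearly Tight Bounds on the Number of Convex Subproblems for a Reverse Multiplicative Constraint in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

This paper determines, up to logarithmic factors, how many convex sets are needed in the worst case to approximate one reverse constraint of a generalized nonlinear multiplicative program, in logarithmic variables. The constraint is a product of $T$ posynomials, each with at most $m$ terms and raised to a power in $[1,2]$. The coefficients, the exponents of the monomials, and the box are arbitrary. For a fixed number $n\ge2$ of variables, $m\ge 2n$, and a sufficiently small tolerance $\epsilon$, the answer is
$$T^{n-1}\,m^{\min\{n-1,\lfloor (n+T-1)/2\rfloor\}}\,\epsilon^{-(n-1)/2},$$
with an additional factor $\sqrt{\min\{m,1/\epsilon\}}$ when $T=1$ and $n$ is odd. The lower bound loses only a constant factor, and it applies to branch and bound methods based on convex relaxations. The upper bound loses a power of $\ln(mT/\epsilon)$.

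## 1. Introduction

We study the problem
$$
(\mathrm{MP})\qquad \min f_0(y)\quad\text{s.t.}\quad f_j(y)\le1\ \ (j=1,\dots,p),\quad f_{p+1}(y)\ge1,\quad 0<y^L\le y\le y^U,
$$
in which each $f_j$ is a product of positive powers of posynomials. The substitution $x=\ln y$ gives a convex objective $F_0=\ln f_0$, $p$ convex constraints, a box $\Omega\subset\mathbb R^n$, and one reverse convex constraint
$$
F(x)=\sum_{k=1}^T\gamma_k\Phi_k(x)\ge0,\qquad \Phi_k(x)=\ln\sum_{l=1}^m e^{z_{kl}(x)},\tag{1}
$$
where the $z_{kl}$ are affine. We take $\gamma_k\in[1,2]$, as in the random instances of [1]. Factors with fewer than $m$ terms are included, since a term can be split into equal parts.

Yang, Shen, and Pei [1] treat (MP) as a reverse convex program [2]. Their branch and bound algorithm combines a bisection rule, a linear relaxation, an upper bound update, and a reduction cut. In their experiments, $T$ and $n$ affect the cost more than $m$ and $p$ do. We ask how much of the dependence on $T$ and $m$ would remain if all four strategies were replaced by the best possible ones.

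Earlier work gives three kinds of information about this question.

* General results on convex bodies [3, 4] give the order $\epsilon^{-(n-1)/2}$. When they are applied to (1), the constant depends on the box and on the exponents.
* Condensation [5] and piecewise linear approximation of logarithmic sums [6, 7] use the posynomial structure. Approximating each addition separately and enumerating the combinations gives a count exponential in $T(m-1)$.
* For one posynomial, Bürgisser, Ergür, and Tonelli-Cueto [8] bound by $O(m^n)$ the volume of $\mathbb R^n$ in the distance used in Section 2. This bound is independent of the data, but it does not bound a cover at a prescribed tolerance.

To our knowledge, no published result gives the joint dependence on $T$, $m$, and $\epsilon$. We show that, for fixed $n\ge 2$, $m\ge2n$, and small $\epsilon$, it is given up to logarithmic factors by
$$
B(T,m,\epsilon)=T^{n-1}m^{\kappa}\epsilon^{-(n-1)/2}\times
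\begin{cases}\sqrt{\min\{m,1/\epsilon\}},&T=1,\ n\text{ odd},\\ 1,&\text{otherwise},\end{cases}\tag{2}
$$
where
$$\kappa=\min\{n-1,\lfloor (n+T-1)/2\rfloor\}.$$
Integer exponents of this type occur in the upper bound theorems for polytopes and Minkowski sums [9, 10]. The exceptional case goes beyond those counts. For example, one posynomial in three variables can require order $m^{3/2}/\epsilon$ convex sets when $\epsilon\le1/m$, although a three-dimensional polytope with $m$ facets has only $O(m)$ faces.

Section 2 states the main theorem and converts it into a packing problem. Section 3 develops three counting tools. The upper bound is proved in Section 4, and Section 5 constructs the examples that give the lower bound. Section 6 discusses the scope of the results.

## 2. Equivalent Reformulation

Throughout, $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line.

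An *$\epsilon$-cover* is a family of convex sets $C_1,\dots,C_N$ with
$$
\{x\in\Omega:F(x)\ge0\}\subseteq C_1\cup\dots\cup C_N\subseteq\{x:F(x)\ge-\epsilon\}.\tag{3}
$$
Let $N(F,\Omega,\epsilon)$ be the least size of an $\epsilon$-cover. Let $N_n(T,m,\epsilon)$ be its supremum over all functions (1) and all boxes.

**Theorem 1.** *For every $n\ge2$ there is $\epsilon_0>0$ such that, for all $T\ge1$, $m\ge2n$, and $0<\epsilon\le\epsilon_0$,*
$$
c\,B(T,m,\epsilon)\le N_n(T,m,\epsilon)\le C\,B(T,m,\epsilon)\,\ln^C(mT/\epsilon).\tag{4}
$$
*If $T\ge n-1$, it is enough that $m\ge2$.*

The next proposition relates covers to algorithms. As in [1], $U^*$ is the objective value of the best feasible point found so far.

**Proposition 2.**

*(a) Suppose that (MP) is feasible and that an $\epsilon$-cover of size $N$ is given. Then $N$ convex programs produce a point of $\Omega$ that satisfies the convex constraints and $F\ge-\epsilon$, and whose objective value is at most the optimal value.*

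*(b) Let $p=0$ and $F_0=F$, and let $F$ take both signs on $\Omega$. Suppose that a method discards a region only when a convex relaxation of its feasible part is empty or has objective value at least $U^*-\epsilon$ throughout. To exhaust $\Omega$, the method must discard at least $N(F,\Omega,\epsilon)$ regions. In particular, the algorithm of [1] needs at least $(N(F,\Omega,\epsilon)-1)/(n+1)$ iterations.*

*Proof.* For (a), replace the reverse constraint by membership in the closure of $C_i$, and take the best of the resulting solutions.

In (b) the optimal value is $0$, so $U^*\ge0$ at all times. The relaxations of the discarded regions therefore satisfy (3). An iteration of [1] increases the number of leaves of the search tree by at most one, and its optimality cut removes at most $n$ slabs. Its feasibility cut removes no feasible point. Thus termination after $k$ iterations gives a cover of size at most $1+(n+1)k$. ∎

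Let $\Sigma=\{F=0\}$. Define the weights of the terms and their Hellinger distances by
$$
\lambda_{kl}(x)=e^{z_{kl}(x)-\Phi_k(x)},\qquad
H_k(x,x')^2=\sum_l\Bigl(\sqrt{\lambda_{kl}(x)}-\sqrt{\lambda_{kl}(x')}\Bigr)^2,
$$
and put $d=(\sum_kH_k^2)^{1/2}$. A set is *$\delta$-separated* if $d\ge\delta$ for any two of its points. Let $P(\delta)$ be the largest size of a $\delta$-separated subset of $\Sigma\cap\Omega$.

The following reduction uses the midpoint argument of [11], condensation [5], a basis of maximal determinant as in [12], and the projection onto $\Sigma$ from [1, Section 3.3].

**Theorem 3.** *For $0<\epsilon\le1$,*
$$P(2\sqrt\epsilon)\le N(F,\Omega,\epsilon)\le\max\{1,P(c\sqrt\epsilon)\}.$$

*Proof.* Since the $z_{kl}$ are affine,
$$
\Phi_k\Bigl(\frac{x+x'}2\Bigr)=\frac{\Phi_k(x)+\Phi_k(x')}2+\ln\Bigl(1-\frac{H_k(x,x')^2}2\Bigr).\tag{5}
$$
For $x,x'\in\Sigma$, the value of $F$ at their midpoint is therefore at most $-d(x,x')^2/2$. Hence no member of an $\epsilon$-cover contains two points of $\Sigma$ at distance at least $2\sqrt\epsilon$. This proves the first inequality.

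For the second, we may assume that $F(x^\circ)<-\epsilon$ for some $x^\circ\in\Omega$, since otherwise $\Omega$ itself is a cover. Put $\delta=c\sqrt\epsilon$, with $7n\delta^2\le1/4$. The set $\Sigma\cap\Omega$ is a union of at most $P(\delta)$ compact sets of the form
$$Y=\{x\in\Sigma\cap\Omega:d(x,x_0)\le\delta\},\qquad x_0\in\Sigma\cap\Omega.$$
We construct one halfspace for each $Y$.

Choose $x_1,\dots,x_r\in Y$ so that the vectors $x_j-x_0$ form a basis of the span of $Y-x_0$ with maximal absolute determinant. By Cramer's rule, every $x-x_0$ with $x\in Y$ has coordinates in $[-1,1]$ in this basis. Put
$$R_{kl}(x)=\ln\frac{\lambda_{kl}(x)}{\lambda_{kl}(x_0)},\qquad G_k=\{l:|R_{kl}(x_j)|\le1\text{ for }j=1,\dots,r\}.$$

Because $(1-e^{-1/2})^2>1/7$, the indices with $|R_{kl}(x)|>1$ have total $\lambda_k(x_0)$-mass at most $7H_k(x,x_0)^2$. The masses $\alpha_k$ of the complements of the $G_k$ therefore satisfy $\sum_k\alpha_k\le7n\delta^2\le 1/4$. For the same reason, for each $x\in Y$ some $l\in G_k$ has $|R_{kl}(x)|\le1$.

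Each difference $R_{kl}-R_{kl'}$ is a linear function of $x-x_0$. For $l,l'\in G_k$ it is thus at most $2n$ in absolute value on $Y$. It follows that $|R_{kl}|\le2n+1$ on $Y$ for all $l\in G_k$.

Let $\nu_k$ be the probability vector $\lambda_k(x_0)$ conditioned on $G_k$. For $x\in Y$ we have $\nu_{kl}\le C\lambda_{kl}(x)$, and so
$$
\begin{aligned}
\sum_l\nu_{kl}\ln\frac{\nu_{kl}}{\lambda_{kl}(x)}
&\le\sum_l\frac{(\nu_{kl}-\lambda_{kl}(x))^2}{\lambda_{kl}(x)}
\le C\sum_l\Bigl(\sqrt{\nu_{kl}}-\sqrt{\lambda_{kl}(x)}\Bigr)^2\\
&\le C\bigl(\alpha_k+H_k(x,x_0)^2\bigr).
\end{aligned}\tag{6}
$$
Consider the affine function
$$\ell(x)=\sum_k\gamma_k\sum_{l\in G_k}\nu_{kl}\bigl(z_{kl}(x)-\ln\nu_{kl}\bigr).$$
The difference $F-\ell$ is the sum of the left sides of (6), weighted by the $\gamma_k$. It is nonnegative everywhere. On $Y$ it is at most $C\delta^2$, which is at most $\epsilon$ if $c$ is small. So the halfspace $\{\ell\ge-\epsilon\}$ contains $Y$ and lies in $\{F\ge-\epsilon\}$.

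Finally, let $x\in\Omega$ satisfy $F(x)\ge0$. The segment $[x^\circ,x]$ meets $\Sigma$ at a point $\hat x$, which belongs to some $Y$. For the corresponding $\ell$ we have $\ell(x^\circ)<-\epsilon\le\ell(\hat x)$. Hence $\ell(x)\ge-\epsilon$. ∎

## 3. Key Tools of the Proof

To bound $P(\delta)$, we place separated points in different cells of an arrangement of hyperplanes. The first tool counts the intersections of hyperplanes that can occur on such cells. The second charges cells to these intersections. The third constructs the hyperplanes.

### 3.1. Weighted Face Counting

In this subsection $D\le2n$, and $\chi(D)\in\{0,1\}$ is the remainder of $D$ modulo $2$. We write $w_S=\prod_{h\in S}w_h$.

We use the following moment bound twice. If $Y$ is a sum of independent variables with values in $[0,W]$ and $\mathbb EY\le W$, then $\mathbb EY^r\le CW^r$ for integers $r\le n$. This follows by expanding the power.

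The next proof adds weights to Seidel's argument [13].

**Lemma 4.** *Let the facets of a simple $D$-polytope have weights $w_h\in[1,\omega]$, and let $V=\omega^2+\sum_hw_h^2$. Identify each face with the set $S$ of facets containing it. Then*
$$\sum_{\text{faces }S}w_S\le C\,V^{\lfloor D/2\rfloor}\omega^{\chi(D)}.$$

*Proof.* Since $w_h\ge1$, it suffices to sum over vertices, at the cost of a factor $2^D$. Let $E_i$ be the sum of $w_S^2$ over the faces with $|S|=i$. Then $E_i\le V^i$.

Fix a generic height function. Split each vertex $S$ into $S^+$ and $S^-$, according to whether the edge that leaves the facet $h\in S$ goes up or down. The vertex is the highest point of the face $S^+$ and the lowest point of the face $S^-$. Both maps $S\mapsto S^\pm$ are therefore injective. By the Cauchy–Schwarz inequality,
$$
\sum_{\text{vertices }S}w_S\le\sum_{i=0}^D\sqrt{E_iE_{D-i}}.\tag{7}
$$
This settles even $D$.

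Let $D=2r+1$. Retain each facet inequality independently with probability $w_h^2/\omega^2$, and intersect the resulting polyhedron with a large simplex. The faces $S$ whose inequalities are all retained give distinct faces of the new polytope. A $D$-polytope with $k$ facets has at most $Ck^r$ faces [9]. Taking expectations gives
$$E_{r+1}\,\omega^{-2(r+1)}\le C(V/\omega^2)^r.$$
Thus $E_j\le E_{r+1}V^{j-r-1}\le C\omega^2V^{j-1}$ for $j\ge r+1$. Each summand in (7) has one index of at least $r+1$, so it is at most $C\omega V^r$. ∎

Now let $g_h$ be finitely many affine functions on $\mathbb R^D$, with numbers $\pi_h\in(0,1/2]$. Write $\pi(A)=\sum_{h\in A}\pi_h$. Call a set $S$ of indices *$b$-shallow* if its gradients are linearly independent and there is a point at which
$$S=\{h:g_h=0\}\qquad\text{and}\qquad\pi(\{h:g_h>0\})\le b.$$
The sampling method of Clarkson and Shor [14] extends Lemma 4 to such sets.

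**Lemma 5.** *Suppose that $w_h\in[1,\omega]$, $\sum_h\pi_hw_h^2\le W$, and $\omega^2\le W$. Then*
$$\sum_{S\ b\text{-shallow}}\ \prod_{h\in S}\pi_hw_h\le C\,4^b\,W^{\lfloor D/2\rfloor}\omega^{\chi(D)}.$$

*Proof.* Shallow sets remain shallow under small perturbations, so we may assume general position. Fix a witnessing point for each shallow set, and a generic simplex containing these points in its interior. Give the facets of the simplex weight $1$.

Intersect the simplex with each halfspace $\{g_h\le0\}$ independently with probability $\pi_h$. The result is empty or a simple polytope. A shallow set $S$ is one of its faces if all members of $S$ are chosen and no function positive at the witness is chosen. Since $1-\pi_h\ge4^{-\pi_h}$, this has probability at least $4^{-b}\prod_{h\in S}\pi_h$. Apply Lemma 4, take expectations, and use the moment bound. ∎

### 3.2. Marked Points

A *flat* is a nonempty affine subspace, possibly the whole space.

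**Lemma 6.** *Let $F$ be smooth and convex on $\mathbb R^D$, and let it take a negative value. Suppose that finitely many flats and finitely many open balls centered on $\{F=0\}$ are given. Then there are a compact set $\Gamma$ and a linear function $\varphi$ such that:*

*(a) $\Gamma$ meets every given ball and no given flat of dimension zero;*

*(b) for every given flat $E$, the function $\varphi$ has at most three local minimizers on $\Gamma\cap E$.*

We call these minimizers the *marked points* of $E$.

*Proof.* Put $G(x)=F(x)+\theta(1+\|x\|^2)$ and $\Gamma=\{G=0\}$. For $\theta>0$, the function $G$ is strictly convex and coercive. The gradient of $F$ does not vanish on $\{F=0\}$, so $G$ takes both signs on each ball when $\theta$ is small. Each flat of dimension zero excludes at most one value of $\theta$. This gives (a).

Choose $\varphi$ nonconstant on every given flat of positive dimension. A local minimizer on $\Gamma\cap E$ is either the unique critical point of $G|_E$, or a point where the gradients of $\varphi|_E$ and $G|_E$ are nonzero and parallel. In the latter case it is the unique minimizer or the unique maximizer of $\varphi$ on the strictly convex set $E\cap\{G\le0\}$. ∎

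### 3.3. Threshold Families

Fix one factor and omit its index $k$. For a resolution $0<\eta\le1$, put
$$
\psi(u)=\min\{\sqrt u,\,u/\eta\},\qquad \sigma(x)=\sum_l\psi(\lambda_l(x)).
$$
Then
$$
1\le\sigma(x)\le\min\{\sqrt m,1/\eta\}.\tag{8}
$$
The *class* of $x$ is the number $s\in\{1,2,4,\dots\}$ with $s\le\sigma(x)<2s$. Given affine functions $\zeta_h$ on $\mathbb R^n$, we write
$$A(x,t)=\{h:\zeta_h(x)>\Phi(x)-t\}.$$

**Lemma 7.** *Let $X\subset\mathbb R^n$ be finite, and let $s\in\{1,2,4,\dots\}$ satisfy $s\le\sqrt m$. There are a rate $\rho$ with $2\le\rho\le C\eta^{-1}\ln(2m/\eta)$, a finite family of more than $3\rho s$ affine functions $\zeta_h$, and weights $w_h\in[1,Cs]$, with the following properties.*

*The values $\zeta_h(x)$ are distinct at each $x\in X$. With $\pi_h=1/(\rho w_h)$,*
$$
\sum_h\pi_hw_h^2\le Cm\ln(2m).\tag{9}
$$
*For every $x\in X$ of class $s$:*

*(a) if $|t|\le4$ and $A(x,t)=A(x',t')$ for some $x'$ and $t'$, then $H(x,x')<15\eta$;*

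*(b) if $t\ge0$ and $t+\eta/s\le t'\le4$, then $A(x,t)\ne A(x,t')$;*

*(c) $|A(x,-4)|<\rho s$ and $|A(x,4)|>3\rho s$;*

*(d) $\pi(A(x,4))\le b_0$, where $b_0$ is an absolute constant.*

*Proof.* We use the relative approximation theorem [15]. Given a probability measure $\mathbb P$, a class of sets of VC dimension at most $v$, and $0<\theta<1/2$, an independent sample of size at least $C_v\theta^{-1}\ln(1/\theta)$ has the following property with positive probability: its empirical measure satisfies
$$|\hat{\mathbb P}(Q)-\mathbb P(Q)|\le(\mathbb P(Q)+\theta)/2$$
for every set $Q$ in the class.

Let $U=4e^4$. Give $\{1,\dots,m\}\times(0,U]$ the measure $\mu$ that equals $d\psi(u)$ on each interval. To a point $h=(l,u)$ assign
$$\zeta_h=z_l-\ln u,\qquad w_h=\frac{\sqrt U+1}{\sqrt u+1/s}.$$
Represent $h$ in $\mathbb R^{n+2}$ by the coefficients of $z_l$ together with $\ln u$. The sets
$$\mathcal A(x,t)=\{(l,u):u<e^t\lambda_l(x)\}$$
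are then cut out by halfspaces, as are the sets defined by a bound on $u$. Boolean combinations of two halfspaces have VC dimension at most $C$.

The theorem gives a sample of $\rho m\sqrt U$ points, with $\rho$ as stated, such that every such combination $Q$ satisfies
$$
\Bigl|\frac{\#Q}{\rho}-\mu(Q)\Bigr|\le\frac{\mu(Q)}2+\frac\eta8.\tag{10}
$$
Here $\#Q$ counts the sample points in $Q$. The values at each point of $X$ are distinct almost surely. We take this sample as the family. By (10), a combination containing no sample point has measure at most $\eta/4$.

(a) Put $u_l=e^t\lambda_l(x)\le U/4$ and $u_l'=e^{t'}\lambda_l(x')$. The symmetric difference of $\mathcal A(x,t)$ and $\mathcal A(x',t')$ has measure at most $\eta/4$. This forces $u_l'<U$, and the numbers $\Delta_l=|\psi(u_l)-\psi(u_l')|$ have sum at most $\eta/4$. Splitting the interval between $u_l$ and $u'_l$ at $\eta^2$ gives
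$$\bigl(\sqrt{u_l}-\sqrt{u_l'}\bigr)^2\le2\Delta_l^2+2\eta\Delta_l.$$
Hence $\|\sqrt u-\sqrt{u'}\|\le\eta$. Normalizing the two vectors, we obtain
$$H(x,x')\le2\eta/\|\sqrt u\|\le2e^2\eta<15\eta.$$

(b), (c) We have $\mu(\mathcal A(x,0))=\sigma(x)$, and $e^{t/2}\psi(u)\le\psi(e^tu)\le e^t\psi(u)$ for $t\ge0$. In (b) the two sets $\mathcal A$ therefore differ in measure by at least $s(e^{\eta/(2s)}-1)\ge\eta/2$, so their difference contains a sample point. In (c) their measures are at most $2e^{-2}s$ and at least $e^2s$, respectively. Now apply (10).

(d) Integrating (10) over superlevel sets shows that a monotone function $f(u)$ with values in $[0,M]$ satisfies
$$\frac1\rho\sum_{h\text{ sampled in }Q}f(u_h)\le\frac32\int_Qf\,d\mu+\frac{\eta M}8,$$
when $Q$ is $\mathcal A(x,4)$ or the whole space. Since $\psi'(u)\le u^{-1/2}$,
$$\int_{\mathcal A(x,4)}(\sqrt u+1/s)\,d\mu\le3e^4,\qquad
\int\frac{d\mu}{\sqrt u+1/s}\le2m\ln(1+s\sqrt U).$$
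The first estimate proves (d), and the second proves (9). ∎

## 4. The Upper Bound and Its Proof

By Theorem 3, the next result gives the upper bound in Theorem 1. Its assumption on $F$ is harmless, because $\Omega$ alone is a cover when $F\ge0$.

**Theorem 8.** *Let $n\ge2$, $m\ge2$, and $0<\delta\le1$, and suppose that $F$ takes a negative value. Every finite $\delta$-separated set $X\subset\Sigma$ satisfies*
$$|X|\le C\,B(T,m,\delta^2)\ln^C(2mT/\delta).$$

*Proof.* Assume that $X$ is nonempty, and put $L=1+\ln(|X|mT/\delta)$. It suffices to prove
$$
|X|\le CL^C\,B(T,m,\delta^2).\tag{11}
$$
Indeed, any fixed power of $L$ is at most $C(|X|mT/\delta)^{1/2}$. So (11) implies $|X|\le(2mT/\delta)^C$, and hence $L\le C\ln(2mT/\delta)$.

**Case 1: $T\le n-1$.**

*Step 1 (lifting).* Put $\eta=\delta/(15\sqrt T)$. There is a subset $X'\subseteq X$ of size at least $|X|/(CL)^T$ on which the class for each factor $k$ has a constant value $s_k$. Number the factors so that $s_T$ is largest. Apply Lemma 7 to each factor.

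Consider the space
$$\Lambda=\Bigl\{(x,\tau)\in\mathbb R^{n+T}:\sum_k\gamma_k\tau_k=0\Bigr\},$$
of dimension $D=n+T-1$. For $h$ in the family of factor $k$, define $g_h(x,\tau)=\zeta_h(x)-\tau_k$.

For $k\ge2$, let $t_k$ range over the multiples of $\eta/s_k$ in $[0,1/T]$. Determine $t_1\in[-2,0]$ by $\sum_k\gamma_kt_k=0$. Lift each $x\in X'$ to all the points with $\tau_k=\Phi_k(x)-t_k$. These lie in $\Lambda$ because $F(x)=0$. The total number of lifted points is at least
$$
|X'|\prod_{k=2}^T\frac{s_k}{T\eta}.\tag{12}
$$

At a lifted point, the positive functions of factor $k$ form the set $A_k(x,t_k)$. Different lifted points have different sets of positive functions. For different $x$ this follows from Lemma 7(a), and for equal $x$ from Lemma 7(b). Each of these sets has $\pi$-weight at most $Tb_0$.

Lower all the $g_h$ slightly, and then perturb them into general position on $\Lambda$, without changing these sets. The lifted points now lie in distinct open cells of the arrangement.

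*Step 2 (counting).* Apply Lemma 6 on $\Lambda$ to the function $F(x)$, the flats of the arrangement, and small balls about the lifted points.

For each occupied cell, minimize $\varphi$ over the intersection of $\Gamma$ with the closure of the cell. Let $S$ be the set of functions vanishing at the minimizer. The closure contains a neighborhood of the minimizer in the flat defined by $S$. So the minimizer is a marked point of this flat, and $|S|\le D-1$. The set $S$ is $Tb_0$-shallow, and it is obtained from at most $3\cdot2^D$ cells.

Every product $\pi_hw_h$ is at least $\eta/(CL)$. Lemma 5, with $W=CmL$ and $\omega=Cs_T$, therefore bounds the number of occupied cells by
$$C(L/\eta)^{D-1}(mL)^{\lfloor D/2\rfloor}s_T^{\chi(D)}.$$
Comparison with (12) gives
$$
|X|\le CL^C\,\delta^{-(n-1)}\,m^{\lfloor D/2\rfloor}\,\frac{s_T^{\chi(D)}}{s_2\cdots s_T}.
$$
For $T\ge2$ the last fraction is at most $1$. For $T=1$ it is at most $C\min\{\sqrt m,1/\delta\}^{\chi(n)}$ by (8). This proves (11) in Case 1.

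**Case 2: $T\ge n$.**

Lifting all factors at once would make the dimension grow with $T$. We therefore label the points of $\mathbb R^n$ and lift at most $n-1$ families at a time.

*Step 1 (layers).* A *layer* is a triple $i=(k,j,s)$, where $1\le k\le T$, $0\le j\le\lceil\log_2T\rceil$, and $s\in\{1,2,4,\dots\}$ is at most $\sqrt m$. There are at most $CTL^2$ layers. Give each layer its own family from Lemma 7, for factor $k$, class $s$, and resolution
$$\eta_j=\frac{2^{-j}\delta}{15L}.$$
We write $s_i$ for its class and $\rho_i$ for its rate, so that $\rho_i\le CL^22^j/\delta$.

Perturb the coefficients of all the functions $\zeta_h$ generically, keeping their order within each layer at each point of $X$. Suppose that we choose some layers and require a set $S_i$ of functions in each of them to be equal. Whenever these $\sum_i(|S_i|-1)$ equations have a solution, they are now linearly independent.

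Apply Lemma 6 to all flats defined in this way, including $\mathbb R^n$, and to balls about the points of $X$ on which the orders within layers are constant. This fixes the marked points before any of the random choices below.

*Step 2 (random labels).* Make the following choices independently. Retain layer $i$ with probability $q_i=\min\{1,6L2^{-j}\}$, and choose an integer $K_i$ uniformly in $[\rho_is_i,3\rho_is_i]$.

Consider a point with no ties within any layer. Its *label* in a retained layer $i$ is the set of the $K_i$ largest functions if that set has $\pi$-weight at most $b_0$. Otherwise the label is blank.

Let $x\ne x'$ belong to $X$. Then $\sum_kH_k(x,x')\ge\delta$, while $\sum_{r\le T}1/r\le L$. So for some $r$, at least $r$ factors satisfy $H_k(x,x')\ge\delta/(rL)$. Choose $j$ with $2^{j-1}<r\le2^j$.

For each of these factors, consider the layer $(k,j,s)$ in which $s$ is the class of $x$ at resolution $\eta_j$. Suppose that it is retained. By Lemma 7(c) and (d), the label of $x$ is not blank and equals $A(x,t)$, in the unperturbed family, for some $|t|\le4$. Since $H_k(x,x')\ge15\eta_j$, Lemma 7(a) shows that $x'$ has a different label.

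The probability that none of these $r$ layers is retained is at most $e^{-3L}$. There are at most $e^{2L}$ pairs. Hence, with probability at least $1/2$, all points of $X$ have different vectors of labels. If $Z$ is the number of label vectors on $X$, then
$$
|X|\le2\,\mathbb EZ.\tag{13}
$$

*Step 3 (charging).* Fix a label vector that occurs on $X$, and let $R$ be the set of tie-free points with that vector. Let $x^*$ minimize $\varphi$ on the nonempty compact set $\overline R\cap\Gamma$.

In a retained layer $i$, let $S_i$ consist of the functions that attain the $K_i$-th largest value at $x^*$, and let $I_i$ consist of those with larger values. Thus
$$
|I_i|<K_i\le|I_i|+|S_i|.\tag{14}
$$
Let $J$ be the set of retained layers with $|S_i|\ge2$ and $\pi(I_i)\le b_0$.

In any other retained layer, the label is constant near $x^*$: either the set of the $K_i$ largest functions is constant, or the label is blank. In a layer $i\in J$, the label near $x^*$ depends only on the order within $S_i$.

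Let $E$ be the flat on which the functions in $S_i$ are equal for each $i\in J$. Prescribing strict orders within these sets defines an open cone with apex $x^*$ that is invariant under translation along $E$. Near $x^*$, the set $R$ contains one such nonempty cone, apart from finitely many hyperplanes. So $\overline R$ contains a neighborhood of $x^*$ in $E$.

It follows that $x^*$ is a marked point of $E$ and that $\dim E\ge1$. With $d_i=|S_i|-1\ge1$, we obtain
$$
|J|\le\sum_{i\in J}d_i\le n-1.\tag{15}
$$
Charge the label vector to the triple $(J,(S_i)_{i\in J},x^*)$. A triple receives at most $\prod_{i\in J}|S_i|!\le C$ charges.

*Step 4 (counting).* Fix a nonempty set $J$ of at most $n-1$ layers. Consider a triple with this $J$ that is charged for some outcome of the random choices. It determines the sets $I_i$. By (14), the probability that it is charged is at most
$$C\prod_{i\in J}\frac{q_i}{\rho_is_i}
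=C\prod_{i\in J}\rho_i^{-|S_i|}\cdot\prod_{i\in J}\frac{q_i\rho_i^{d_i}}{s_i}.$$

The set $\bigcup_{i\in J}S_i$ is $nb_0$-shallow for the functions $\zeta_h(x)-\tau_i$ of the layers in $J$. These are defined on $\mathbb R^{n+|J|}$, and $n+|J|\le2n-1$. Each such set belongs to at most three triples. Lemma 5 therefore gives
$$\sum_{\text{triples}}\ \prod_{i\in J}\rho_i^{-|S_i|}\le C(mL)^{n-1}\max_{i\in J}s_i.$$

Since $2^j<2T$, we also have $q_i\rho_i^{d_i}\le CL^C\delta^{-d_i}T^{d_i-1}$. By (15), the expected number of charges with this $J$ is at most
$$CL^C\,m^{n-1}\delta^{-(n-1)}T^{\,n-1-|J|}.$$

There are at most $(CTL^2)^r$ sets $J$ of size $r$, and the empty set receives at most $C$ charges. Hence
$$\mathbb EZ\le CL^C(mT/\delta)^{n-1}.$$
Together with (13), this proves (11). ∎

## 5. Extremal Examples

The three examples below prove the lower bound in Theorem 1. All have $\gamma_k=1$ and integer exponents. In each example, $\Omega$ is any box containing the listed points on which $F$ takes both signs.

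The common building block is
$$g(a)=\ln\sum_{i=0}^Me^{2ia-i^2},\qquad M\ge1.$$
Its weights are proportional to $e^{-(i-a)^2}$, and these numbers have sum less than $3$. For $a\in[0,M]$, two consecutive weights are therefore at least $1/(3e)$. Since $g''$ is four times the variance of $i$ under these weights,
$$
g''(a)\ge\frac4{9e^2}>\frac1{17}\qquad(0\le a\le M).\tag{16}
$$
By (5), the Hellinger distance between the weights at $a,a'\in[0,M]$ satisfies
$$
H(a,a')\ge c\min\{1,|a-a'|\}.\tag{17}
$$

*Example 9 (many factors).* Let $T\ge n-1$ and $m\ge2$. Put $M=m-1$ and $r=\lfloor T/(n-1)\rfloor$, and define
$$F(x)=x_n+\sum_{i=1}^{n-1}\sum_{j=0}^{r-1}g(x_i-jM).$$
This has the form (1): absorb $x_n$ into one factor, and let the unused factors equal $1$.

Let $(x_1,\dots,x_{n-1})$ range over a grid of step $h=12\sqrt\epsilon$ in $[0,rM]^{n-1}$, and choose $x_n$ so that $F=0$. By (16), the midpoint of any two of these points has $F\le-h^2/136<-\epsilon$. Hence
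$$N(F,\Omega,\epsilon)\ge\left(\frac{(m-1)\lfloor T/(n-1)\rfloor}{12\sqrt\epsilon}\right)^{n-1}\ge c\,B(T,m,\epsilon).$$

In the next two examples, $m\ge2n$ and $M=\lfloor m/n\rfloor-1$. The grid step is $h=C_1\sqrt\epsilon$, where $C_1$ is a sufficiently large constant depending on $n$. We choose $\epsilon_0$ so that $h\le1$.

*Example 10 (few factors).* Let $T\le n-2$, and put
$$r=\lfloor(n-T+1)/2\rfloor,\qquad r'=\lceil(n-T+1)/2\rceil.$$
Name the $n$ variables $a_1,\dots,a_{r+T-1},b_1,\dots,b_{r'}$, and define
$$
F=\ln\Bigl(\sum_{i=1}^re^{b_i+g(a_i)}+\sum_{r<i\le r'}e^{b_i}\Bigr)+\sum_{i=r+1}^{r+T-1}g(a_i).
$$
The first factor is a sum of $r'$ blocks and has at most $m$ terms. Given $a$ and a positive probability vector $v\in\mathbb R^{r'}$, there is a unique $b$ for which $F=0$ and block $i$ contributes the share $v_i$ of the first factor.

Let each $a_i$ range over a grid of step $h$ in $[0,M]$. Let $v_1,\dots,v_{r'-1}$ range over a grid of step $h$ in $[1/(2n),1/n]$. Every share is then at least $1/(2n)$.

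If two of these points differ in $v$, the triangle inequality on one block gives
$$H_1\ge|\sqrt{v_i}-\sqrt{v_i'}|\ge h/2.$$
If they agree in $v$ and differ in $a$, then (17) gives $d\ge ch$. For large $C_1$ the points are thus $2\sqrt\epsilon$-separated. By Theorem 3,
$$N(F,\Omega,\epsilon)\ge c\,M^{r+T-1}h^{-(n-1)}\ge c\,m^{\lfloor(n+T-1)/2\rfloor}\epsilon^{-(n-1)/2}.$$
As $T\le n$, this is the required bound unless $T=1$ and $n$ is odd.

*Example 11 (one factor in odd dimension).* Let $T=1$ and $n=2r+1$. Put $M'=\min\{M,\lfloor h^{-2}\rfloor\}$, and define
$$
F(a,b,u)=\ln\Bigl(\sum_{i=1}^re^{b_i+g(a_i)}+\frac1{2M'}\sum_{i=1}^{M'}e^{-2^iu}\Bigr).
$$
The use of rapidly growing exponents with equal coefficients to gain a square root goes back to the univariate construction of Jindal, Pandey, Shukla, and Zisopoulos [16].

Set $u=2^{-t}$, where $t$ ranges over a grid of step $h\sqrt{M'}\le1$ in $[1,M'+1)$, starting at $1$. This gives at least $\sqrt{M'}/h$ values. For each of them, the last block is at most $1/2$.

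Choose $a$ and the relative shares of the first $r$ blocks from the grids of Example 10, with $r'=r$, and determine $b$ by $F=0$. As in that example, distinct points with equal $t$ have distance at least $ch$.

Now take grid values $t<t'$ and put $i=\lfloor t\rfloor$. Then
$$\tfrac12<2^{i-t}\le1,\qquad 2^{i-t}-2^{i-t'}\ge h\sqrt{M'}/4.$$
On $\Sigma$, each term equals its own weight. The $i$-th term of the last block alone therefore gives
$$d\ge\frac{\exp(-2^{i-t'}/2)-\exp(-2^{i-t}/2)}{\sqrt{2M'}}\ge ch.$$
So all the points are $2\sqrt\epsilon$-separated for large $C_1$, and
$$
\begin{aligned}
N(F,\Omega,\epsilon)&\ge c\,(M/h)^r\,h^{-(r-1)}\,\sqrt{M'}/h\\
&\ge c\,m^{(n-1)/2}\sqrt{\min\{m,1/\epsilon\}}\;\epsilon^{-(n-1)/2}.
\end{aligned}
$$

Examples 9–11, together with Theorems 3 and 8, prove Theorem 1. Table 1 lists some of the resulting exponents.

TABLE 1: The exponent of $m$ in (2) when $\epsilon\le1/m$.

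| | $T=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $n=3$ | 3/2 | 2 | 2 | 2 | 2 | 2 | 2 |
| $n=6$ | 3 | 3 | 4 | 4 | 5 | 5 | 5 |
| $n=7$ | 7/2 | 4 | 4 | 5 | 5 | 6 | 6 |
| $n=8$ | 4 | 4 | 5 | 5 | 6 | 6 | 7 |

## 6. Concluding Remarks

Under the assumptions of Theorem 1, a method covered by Proposition 2(b) must discard at least $cB(T,m,\epsilon)$ regions in the worst case. This holds for any branching rule, any convex relaxation in the logarithmic variables, and any upper bound update, provided that each piece removed by a reduction cut counts as a region. In the other direction, about that many convex subproblems always give an $\epsilon$-feasible point at least as good as the optimum. Their number does not depend on $p$, on the box, or on the sizes of the exponents.

Formula (2) also qualifies the observation in [1] that $T$ matters more than $m$. While $T\le n-3$, two further factors raise the exponent $\kappa$ by one. From $T=n-1$ onward, only the product $mT$ matters.

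These are worst-case statements, and they do not predict the running times of the small random instances in [1]. The upper bound proves that a small cover exists. We do not bound the time needed to find it, nor do we claim that rectangular subdivision attains it. The exact logarithmic factor in (4), and the dependence of the constants on $n$, are not determined here.
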